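# The Price of the Dynamic Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perceptron with dynamic margin (PDM) is obtained from the perceptron with fixed margin (PFM) by replacing the unknown maximum margin with the length of the weight vector per update. We determine what this replacement costs on a given training set as the accuracy parameter $\epsilon$ tends to zero. For almost every training set with $s\ge2$ support vectors, and patterns drawn at random, PFM stops after $\epsilon^{-(1-1/s)}$ updates, up to logarithmic factors. A single update with a non-support vector forces PDM to make order $1/\epsilon$ updates, but its solution then has accuracy $\epsilon^{1+1/s}$, again up to logarithms and for most $\epsilon$. At equal accuracy, therefore, the dynamic margin costs one additional support vector. We remove this cost with a windowed margin. We also show that presenting the patterns in epochs can be polynomially slower than random sampling, whatever permutations are used.

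## 1 Introduction

Perceptron-like algorithms offer a simple route to large margin classifiers. They inspect one pattern at a time and change the weight vector only if that pattern has too small a margin. ROMMA [13], ALMA [8], aggressive MIRA [18] and the recent algorithm of Ho-Nguyen et al. [10] all attain a fraction $1-\epsilon$ of the maximum margin in this way, with bounds on the number of updates that grow at least as fast as $1/\epsilon$. For a fixed training set, Martinetz [14] showed that MinOver [11] has error $O(1/t)$ after $t$ updates, which again gives $1/\epsilon$. Geometric convergence is available to methods that store dual variables and can decrease them [12]. Our concern is with the classical update, which only adds a pattern to the weight vector $a_t$.

The perceptron with fixed margin (PFM) [17] applies this update to any pattern whose normalized margin is at most $(1-\epsilon)\gamma$, where $\gamma$ is the maximum margin. Since $\gamma$ is unknown, Panagiotakopoulos and Tsampouka [15] replaced it by its upper bound $\|a_t\|/t$ and obtained the perceptron with dynamic margin (PDM). They proved worst-case bounds of order $\epsilon^{-1}\ln\epsilon^{-1}$ for PFM and exponential in $1/\epsilon$ for PDM. They also ran PFM with its target set to the margin that PDM had achieved, and PFM needed fewer updates on every dataset. This suggests a question that worst-case bounds cannot answer. On one and the same training set, how much is lost by not knowing $\gamma$?

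We find that the answer is governed by the number $s$ of support vectors, through simultaneous Diophantine approximation. Under random presentation and up to logarithms, PFM reaches accuracy $\epsilon'$ in $(1/\epsilon')^{1-1/s}$ updates, whereas PDM typically takes $(1/\epsilon')^{1-1/(s+1)}$. We prove upper and lower bounds for both, and give an algorithm that attains the first exponent without knowing $\gamma$. To our knowledge, no exponent below one had been established for these algorithms or for MinOver.

Two earlier ideas underlie the analysis. The splitting of the weight vector into an optimal part and a bounded remainder driven by the support vectors was used in [14]. Its boundedness is a form of the perceptron cycling theorem [3], made quantitative in [2,9]. The connection of such bounded dynamics with rotations of a torus is known in herding [5] and error diffusion [1], where each step is chosen greedily. Here any violating pattern may be used, and we must decide whether the algorithm actually visits the rare good approximations that the rotation offers.

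Section 2 fixes the setting and explains the exponents informally, and Sect. 3 proves them. The windowed margin is the subject of Sect. 4. Section 5 examines presentation in epochs, and Sect. 6 concludes.

## 2 Motivation of the Analysis

We adopt the setting of [15]. The instances are $x_1,\dots,x_m\in\mathbb R^d$, and both values occur among the labels $l_k=\pm1$. The patterns are
$$y_k=l_k[x_k,\rho,\Delta e_k],$$
where $\rho>0$ provides the bias and $e_k$ is the $k$th unit vector of $\mathbb R^m$. The choice $\Delta=0$ gives the hard margin and $\Delta>0$ the 2-norm soft margin [7]. "Almost every training set" refers to Lebesgue measure on $(x_1,\dots,x_m)$, with the labels, $\rho$ and $\Delta$ fixed.

Let $R=\max_k\|y_k\|$. We assume that the maximum directional margin $\gamma=\max_{\|u\|=1}\min_k u\cdot y_k$ is positive, and write $u$ for the maximizer. As is well known, $\gamma u$ is the point of the convex hull of the patterns nearest to the origin.

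The algorithms start from $a_0=0$ and perform the update
$$a_{t+1}=a_t+y_k \tag{1}$$
with the first pattern presented, and afterwards whenever the presented pattern satisfies
$$a_t\cdot y_k\le(1-\epsilon)\,\Gamma_t\,\|a_t\| . \tag{2}$$
We call the estimate $\Gamma_t$ *admissible* if it is a function of the training set and of $a_1,\dots,a_t$, not involving $\epsilon$, with $\gamma\le\Gamma_t\le\|a_t\|/t$. This range is nonempty because $u\cdot a_t\ge\gamma t$. Its lower end gives PFM and its upper end PDM.

A run stops after $t_c$ updates when no pattern satisfies (2). We write its final margin as $\gamma'=(1-\epsilon')\gamma$ and call $\epsilon'<\epsilon$ the *delivered accuracy*.

The presentation is *random* if the patterns are drawn independently and uniformly. It is *in epochs* if it is a concatenation of arbitrary permutations of the training set. Runs with different $\epsilon$ use the same sequence. Implied constants may depend on the training set, the estimate and this sequence, but never on $\epsilon$ or $t$. We put $L=\ln(1/\epsilon)$, and $\tilde\Theta$ hides powers of $L$.

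Number the patterns so that the support vectors, those with $u\cdot y_k=\gamma$, are $y_1,\dots,y_s$. Throughout, $s\ge2$ and $r=s-1$. The training set is *nondegenerate* if the support vectors are linearly independent and $\gamma u=\sum_{k\le s}\lambda_ky_k$ with all $\lambda_k>0$. Necessarily $\sum\lambda_k=1$.

For such a set let $v_k=y_k-\gamma u$ for $k\le s$. These vectors are orthogonal to $u$ and have length at most $R$. Up to scale their only linear relation is $\sum\lambda_kv_k=0$, so they span a space $V$ of dimension $r$. By compactness there is $\kappa>0$ such that
$$\max_{k\le s}z\cdot v_k\ge\kappa\|z\|\quad\text{for all } z\in V, \tag{3}$$
$$\Big\|\sum_k\nu_kv_k\Big\|\ge\kappa\sum_k\nu_k\quad\text{whenever }\min_k\nu_k=0 . \tag{4}$$
Moreover, the map $\nu\mapsto\sum\nu_kv_k$ is injective on $\sum\nu_k=0$. Hence, for arbitrary real coefficients,
$$\nu_j=\lambda_j\sum_k\nu_k+O\Big(\Big\|\sum_k\nu_kv_k\Big\|\Big). \tag{5}$$

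Let $P$ be the orthogonal projection onto $V$ and let $z_t=Pa_t$. For a support vector we have $a_t\cdot y_k=\gamma\,u\cdot a_t+z_t\cdot v_k$. Applying (3) to $-z_t$ and using $\|a_t\|\le Rt$ gives
$$\min_k\frac{a_t\cdot y_k}{\|a_t\|}\le\gamma-\frac{\kappa\|z_t\|}{Rt}. \tag{6}$$

Arithmetic enters because the patterns are added an integer number of times. Let $\Lambda\subset V$ be the lattice with basis $v_k-v_s$, $k<s$. Modulo $\Lambda$, every update with a support vector adds the same vector $v_s$ to $z_t$. Thus, if each non-support vector $y_k$ has been used $n_k$ times,
$$z_t\in\zeta+tv_s+\Lambda,\qquad \zeta=\sum_{k>s}n_k(Py_k-v_s). \tag{7}$$
In the chosen basis $v_s$ has coordinates $-(\lambda_1,\dots,\lambda_r)$. The algorithm therefore rotates the torus $V/\Lambda$ by the normalized dual variables of the maximum margin problem.

We can now guess the exponents. By (6), PFM needs $\|z_t\|=O(\epsilon t)$ in order to stop. In $t$ steps a typical rotation comes within about $t^{-1/r}$ of the origin, which suggests $t_c\approx\epsilon^{-r/s}$ and $\|z_{t_c}\|\approx\epsilon^{1/s}$. For PDM, updates with non-support vectors leave a permanent excess $c=u\cdot a_t-\gamma t$, which prevents stopping before $t\approx c/(\gamma\epsilon)$. From then on the same search takes place. It should end with the same $\|z_{t_c}\|$, but now in a weight vector of length of order $1/\epsilon$.

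This heuristic assumes that $z_t$ is small when its class modulo $\Lambda$ is. We shall see that this happens often enough under random presentation, and can fail in epochs.

## 3 Theoretical Analysis

We call a training set *generic* if it is nondegenerate and if, for every choice of integers $n_k\ge0$ in (7), the distances $D_t=\operatorname{dist}(\zeta+tv_s,\Lambda)$ satisfy
$$\inf_{t\ge1}\ \big(t\ln^2(t+1)\big)^{1/r}D_t>0 . \tag{8}$$
This includes the case $\zeta=0$. We begin with four auxiliary results.

**Lemma 1.** *Almost every separable training set with $s\ge2$ is generic.*

*Proof.* By Carathéodory's theorem, $\gamma u=\sum_{k\in S}\lambda_ky_k$ with positive weights on an affinely independent set of support vectors. These lie in a hyperplane missing the origin, so they are linearly independent. There are finitely many choices of $S$, and we fix one. Then $\gamma u$ is the projection of the origin onto the affine hull of these vectors, so $\gamma u$ and $\lambda$ are smooth functions of $(x_k)_{k\in S}$ alone. With $f=\sum_{k\in S}\lambda_kl_kx_k$, the equations $\gamma u\cdot y_k=\gamma^2$ read
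$$f\cdot l_kx_k+\rho^2l_k\sum_{j\in S}\lambda_jl_j+\Delta^2\lambda_k=\gamma^2,\qquad k\in S. \tag{9}$$

If $\Delta=0$, then $f\neq0$, since a bias alone cannot separate two classes. If $\Delta>0$ and $f=0$, then (9) and $\sum\lambda_k=1$ determine $\lambda$ independently of the instances, and $f=0$ becomes a nontrivial linear condition on them. Hence $f\ne0$ almost everywhere. When $f\neq 0$, a pattern $y_k$ with $k\notin S$ is a support vector only if $x_k$ lies in a hyperplane determined by $(x_j)_{j\in S}$. By Fubini's theorem it remains to consider the open set $U$ of nondegenerate training sets with support $S=\{1,\dots,s\}$ and $f\ne0$.

We claim that $(\lambda_1,\dots,\lambda_r)$ is a submersion on $U$. Given weights $\lambda'$ near $\lambda$ with sum one, replace $l_kx_k$ by $l_kx_k+\alpha_kf+q$ for $k\le s$. Choose the scalars $\alpha_k$ so that $\alpha_k\|f\|^2$ cancels the change in the second and third terms of (9). Then choose the common vector $q$ so that $f$ is unchanged. The left side of (9) is still independent of $k$, so the new training set has weights $\lambda'$. This smooth local right inverse proves the claim.

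Consequently $U$ is covered by countably many compact coordinate boxes with coordinates $(\bar\lambda,\xi)$, where $\bar\lambda=(\lambda_1,\dots,\lambda_r)$. Fix a box and the integers $n_k$. In the basis of $\Lambda$, the vector $\zeta+tv_s$ has coordinates $\theta(\bar\lambda,\xi)-t\bar\lambda$ with $\theta$ smooth. For large $t$ and fixed $\xi$, this function of $\bar\lambda$ stretches distances by a factor between $t/2$ and $2t$. It therefore comes within $\psi\le1$ of only $O(t^r)$ integer points, each on a set of diameter at most $4\psi/t$. The total measure of these sets is $O(\psi^r)$. Taking $\psi^r=1/(t\ln^2(t+1))$, the Borel–Cantelli lemma shows that almost everywhere the expression in (8) is bounded away from zero for large $t$.

Finally, suppose that $D_t=0$ for some $t$. If all $n_k$ vanish, then $\lambda$ is rational, which happens on a null set. Otherwise, some integer combination of the patterns with a nonzero coefficient on a non-support vector $y_j$ is orthogonal to $y_1-y_2\in V$. Provided $l_1x_1\ne l_2x_2$, this confines $x_j$ to a hyperplane. We have discarded only countably many null sets. ∎

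The next lemma is an instance of the classical transference principle [4, Ch. V].

**Lemma 2.** *For a generic training set there is $C$ such that, for every $\zeta\in V$ and $X\ge2$, each interval of length $CX\ln^2X$ contains an integer $t$ with $D_t\le CX^{-1/r}\ln^2X$.*

*Proof.* Consider the lattice $\{(q,qv_s+\omega):q\in\mathbb Z,\ \omega\in\Lambda\}$ in the $s$-dimensional space $\mathbb R\times V$. By (8) with $\zeta=0$, for a small constant $\kappa'$ the cylinder
$$Z=\{(q,z):|q|\le X,\ \|z\|\le\kappa'(X\ln^2X)^{-1/r}\}$$
contains no nonzero lattice point. Its successive minima are thus at least one. Minkowski's second theorem [4] bounds their product by $2^s\det\Lambda/\operatorname{vol}Z=O(\ln^2X)$. Hence a dilate $O(\ln^2X)Z$ contains $s$ linearly independent lattice vectors. By rounding coordinates with respect to these vectors, every translate of a dilate $s$ times larger contains a lattice point. It suffices to center that translate at $(t_0,-\zeta)$, where $t_0$ is the midpoint of the interval. ∎

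We also need the cycling theorem [2,3] with linear dependence on the threshold. For our vectors it has a short proof.

**Lemma 3.** *There is $K$, depending only on the nondegenerate training set, with the following property. Let $B\ge0$, and let $z_0,\dots,z_n\in V$ satisfy $z_{i+1}=z_i+v_{k_i}$, $z_i\cdot v_{k_i}\le B$ and $\|z_i\|\le\|z_n\|$ for $i<n$. Then $\|z_n\|\le\|z_0\|+K(B+1)$.*

*Proof.* Let $\tau_j$ be the largest $\tau\le n$ such that the last $\tau$ steps use at most $j$ distinct indices. Thus $\tau_0=0$. Every index $k$ used in the last $\tau_{j+1}$ steps is used within the last $\tau_j+1$ steps, and so
$$z_n\cdot v_k\le B_j:=B+R^2(\tau_j+1).$$
For $j+1<s$, let $p$ be the sum of the last $\tau_{j+1}$ steps. From (4) and $\|z_n-p\|\le\|z_n\|$ we get
$$\kappa^2\tau_{j+1}^2\le\|p\|^2\le2z_n\cdot p\le2B_j\tau_{j+1}.$$
By induction, $\tau_{s-1}=O(B+1)$. If $\tau_{s-1}=n$, then $\|z_n\|\le\|z_0\|+R\tau_{s-1}$. Otherwise all $s$ indices are used, and (3) gives $\kappa\|z_n\|\le B_{s-1}$. ∎

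The last of the four lemmas says that all sufficiently accurate runs share one transient, after which only support vectors matter.

**Lemma 4.** *Fix a generic training set and an admissible estimate. For every presentation in epochs, and almost surely for random presentation, there are $T$, $M$ and $\epsilon_0>0$ such that all runs with $\epsilon<\epsilon_0$ perform the same first $T$ updates. At every $t\ge T$ reached by such a run, no non-support vector satisfies (2), and*
$$a_t=(\gamma t+c)u+h+z_t,\qquad\|z_t\|\le M. \tag{10}$$
*Here $c=\sum_{k>s}n_k(u\cdot y_k-\gamma)$, the vector $h$ is orthogonal to $u$ and $V$, and neither depends on $t$ or $\epsilon$.*

*Proof.* Let $w_t=a_t/t$, and let $g_t\le\|w_t\|$ be the normalized margin of the pattern used to update $a_t$. By (1),
$$(t+1)^2\|w_{t+1}\|^2\le(t^2+2t)\|w_t\|^2-2t\|w_t\|(\|w_t\|-g_t)+R^2 .$$
Hence $\sigma_t=\|w_t\|^2+R^2/t$ satisfies
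$$\sigma_{t+1}\le\sigma_t-\frac{\gamma(\|w_t\|-g_t)}{2t}\le\sigma_t . \tag{11}$$

Consider the *limit run*, in which (2) is replaced by $a_t\cdot y_k<\Gamma_t\|a_t\|$. It obeys (11) as well. On any fixed finite number of presentations it agrees with all runs of sufficiently small $\epsilon$. By (7) and (8) we have $z_t\ne0$ for $t\ge1$, so by (6) some pattern always has normalized margin below $\gamma$. The limit run therefore never stops.

By (11), $\|w_t\|$ tends to a limit in this run. Suppose that the limit exceeds some $g>\gamma$. We show that the times $t$ with $g_t\le g$ have positive lower density, which by (11) would give $\sigma_t\to-\infty$.

Under random presentation, each update uses a pattern of smallest margin with conditional probability at least $1/m$. The strong law for bounded martingale differences then gives the claim. In epochs, take a pattern of smallest margin at the start of an epoch. When it is presented, say in state $a_t$, its normalized margin is at most $\gamma+O(1/t)$, which is eventually below $g$. Either it causes an update or $\Gamma_t\le g$, and in both cases $g_t\le g$. Each epoch contains between $1$ and $m$ updates, so the claim follows again.

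Thus $\sigma_t\to\gamma^2$. Choose $0<\eta\le1/(2K)$ so small that $\|w-\gamma u\|\le\eta$ implies $w\cdot y_k>\|w\|^2$ for all $k>s$. Let $T$ be the first time at which the limit run has $\sigma_T\le\gamma^2+\eta^2$, and choose $\epsilon_0$ so that all runs with $\epsilon<\epsilon_0$ agree with it until then. In these runs, for $t\ge T$, (11) and $u\cdot w_t\ge\gamma$ give
$$\|w_t-\gamma u\|^2\le\|w_t\|^2-\gamma^2\le\eta^2 .$$
So non-support vectors fail (2), the decomposition in (10) holds, and $\|z_t\|\le\eta t$.

For a support vector, condition (2) now reads
$$z_t\cdot v_k\le b_t:=(1-\epsilon)\Gamma_t\|a_t\|-\gamma(\gamma t+c). \tag{12}$$
With $B_0=\gamma c+c^2+\|h\|^2$, admissibility yields
$$b_t\le\gamma c+\frac{c^2+\|h\|^2+\|z_t\|^2}{t}-\epsilon\gamma^2t\le B_0+\eta\|z_t\|-\epsilon\gamma^2t. \tag{13}$$
Whenever $\|z_t\|$ is the largest of $\|z_T\|,\dots,\|z_t\|$, Lemma 3 applies with $B=B_0+\eta\|z_t\|$. Since $K\eta\le1/2$, it gives $\|z_t\|\le M:=2\|z_T\|+2K(B_0+1)$. ∎

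From now on $c$, $\zeta$ and $D_t$ refer to this common transient. Our first theorem limits what any admissible estimate can achieve.

**Theorem 1.** *Fix a generic training set and an admissible estimate. For every presentation in epochs, and almost surely for random presentation, as $\epsilon\to0$,*
$$t_c=O(\epsilon^{-1})\qquad\text{and}\qquad t_c=\Omega\big(\epsilon^{-(1-1/s)}L^{-2/s}\big).$$

*Proof.* An update at $t\ge T$ requires $b_t\ge-MR$, so (13) gives the upper bound. By (6) and (7),
$$\epsilon>\epsilon'\ge\frac{\kappa\|z_{t_c}\|}{\gamma Rt_c}\ge\frac{\kappa D_{t_c}}{\gamma Rt_c}. \tag{14}$$
Inserting (8) and $\ln(t_c+1)=O(L)$, we obtain $t_c^{s/r}L^{2/r}=\Omega(1/\epsilon)$. ∎

To match the lower bound we need the threshold more precisely. By (10), $\|a_t\|=\gamma t+c+O(1/t)$. Substitution in (12) gives
$$b_t=-\epsilon\gamma^2(t-t_*)+O(\epsilon+1/t),\qquad t_*=\begin{cases}0&\text{for PFM,}\\ c/(\gamma\epsilon)&\text{for PDM.}\end{cases} \tag{15}$$
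The central step is to show that each good approximation offered by the rotation is taken with probability bounded away from zero.

**Lemma 5.** *On a generic training set under random presentation, almost surely PFM and PDM satisfy $t_c\le t_*+2\epsilon^{-(1-1/s)}L^5$ for all sufficiently small $\epsilon$.*

*Proof.* Condition on the presentations up to the $T$th update of the limit run. This is a stopping time, so all the quantities in Lemma 4 become fixed while the later presentations remain independent and uniform. By (5) we may fix an integer $N\geq 1$ such that
$$\sum_k\nu_k=N\ \text{ and }\ \Big\|\sum_k\nu_kv_k\Big\|\le M+1\quad\text{imply}\quad\nu_k\ge0\ \text{ for all }k. \tag{16}$$

Put $X=\epsilon^{-r/s}$ and $I=[t_*+XL^5,\ t_*+2XL^5]$. Since $\epsilon X=\epsilon^{1/s}\ge\max\{\epsilon,1/X\}$, relation (15) shows that, for small $\epsilon$ and whatever course the run takes,
$$-3\gamma^2\epsilon^{1/s}L^5\le b_i\le-\tfrac12\gamma^2\epsilon^{1/s}L^5\qquad(i\in I). \tag{17}$$
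Cut $I$ into $\Omega(L^3)$ intervals of length $CXL^2$ and apply Lemma 2 to every second one. This gives at least $L^2$ disjoint blocks $[t-N,t]\subset I$ with $D_t\le C\epsilon^{1/s}L^2$. For one such block choose $z^*\in\zeta+tv_s+\Lambda$ with $\|z^*\|=D_t$. By (17),
$$z^*\cdot v_k>b_i\qquad(k\le s,\ i\in I). \tag{18}$$
In particular, the run stops if $z_t=z^*$.

Suppose that the run reaches time $t-N$. By (7), $z^*-z_{t-N}=\sum\nu_kv_k$ with integers $\nu_k$ of sum $N$, and these are nonnegative by (16). We regard $\nu_k$ as the number of updates with $y_k$ still owed, and show that they can be performed in some order.

While any update is owed, the current state is $z=z^*-p$, where $p=\sum\nu_kv_k$. By (8),
$$\|p\|\ge p_0:=\min_{1\le q\le N}\operatorname{dist}(qv_s,\Lambda)>0 .$$
For small $\epsilon$ we have $\|z^*\|\le p_0/2$, and therefore
$$\sum_k\nu_k\,z\cdot v_k=z^*\cdot p-\|p\|^2\le-p_0^2/2 .$$
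Some $k$ with $\nu_k>0$ thus has $z\cdot v_k\le-p_0^2/(2N)$. By (17), this lies below the threshold once $\epsilon$ is small. Presenting $y_k$ causes an update and lowers $\nu_k$ by one.

It follows that some sequence of $N$ presentations leads to $z^*$. Given the past, it occurs next with probability $m^{-N}$. The probability that the run survives all the blocks is therefore at most $(1-m^{-N})^{L^2}$.

It remains to treat all $\epsilon$ simultaneously. For $2^{-j-1}\le\epsilon\le2^{-j}$, (13) bounds the length of every run by $O(2^j)$. By (7) and (10), the pair $(a_t,\Gamma_t)$ has only $O(1)$ possible values for each $t$. Every decision (2) thus compares $\epsilon$ with a member of a fixed set of $O(2^j)$ numbers. These cut the range of $\epsilon$ into $O(2^j)$ points and intervals, on each of which the run does not depend on $\epsilon$. From each piece take an $\epsilon$ minimizing the integer part of the claimed bound. A union bound gives failure probability $O(2^j)e^{-\Omega(j^2)}$. This is summable in $j$, and the Borel–Cantelli lemma completes the proof. ∎

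The exponent of PFM follows at once.

**Theorem 2.** *On a generic training set under random presentation, almost surely PFM stops after $t_c=\tilde\Theta(\epsilon^{-(1-1/s)})$ updates.*

*Proof.* Combine Theorem 1 with Lemma 5 for $t_*=0$. ∎

The same proof applies to PDM when $c=0$, that is, when it never uses a non-support vector. Our main result concerns the other case, which occurs, for instance, whenever the first pattern presented is not a support vector.

**Theorem 3.** *On a generic training set under random presentation, the following statements hold for PDM almost surely on the event $c>0$.*

*(i) For all sufficiently small $\epsilon$,*
$$t_c=\frac{c}{\gamma\epsilon}+O\big(\epsilon^{-(1-1/s)}L^5\big),\qquad\epsilon'=O\big(\epsilon^{1+1/s}L^5\big).$$

*(ii) As $Y\to\infty$, for all values $1/\epsilon\in[Y,2Y]$ outside a set of measure $O(Y/\ln Y)$, we also have $\epsilon'=\Omega(\epsilon^{1+1/s}L^{-8})$. For these values,*
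$$t_c=\tilde\Theta\big((1/\epsilon')^{1-1/(s+1)}\big).$$

*Proof.* When PDM stops,
$$\gamma\ge\gamma'>(1-\epsilon)\frac{\|a_{t_c}\|}{t_c}\ge(1-\epsilon)\Big(\gamma+\frac c{t_c}\Big).$$
Since $c=\gamma\epsilon t_*$, this is the statement
$$0\le\epsilon'<\epsilon\,\frac{t_c-(1-\epsilon)t_*}{t_c}. \tag{19}$$
In particular $t_c>t_*-c/\gamma$. Together with Lemma 5 this gives the formula for $t_c$. Inserting that formula in (19) gives the bound on $\epsilon'$.

For (ii), all the stopping times in question lie in a range $1\le t\le O(Y)$. Call a time in this range *lucky* if $D_t\le\psi:=Y^{-1/s}\ln^{-8}Y$. If two lucky times differ by $q\geq1$, then $\operatorname{dist}(qv_s,\Lambda)\le2\psi$. By (8) with $\zeta=0$,
$$q=\Omega(\psi^{-r}\ln^{-2}Y)=\Omega(Y^{r/s}\ln^6Y).$$
There are thus $O(Y^{1/s}\ln^{-6}Y)$ lucky times. By (i), a given time can equal $t_c$ only for $1/\epsilon$ in an interval of length $O(Y^{r/s}\ln^5Y)$. Hence $t_c$ is lucky only on a set of measure $O(Y/\ln Y)$. Outside this set, (14) gives $\epsilon'=\Omega(\psi/Y)$, as required. ∎

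The exponent in (ii) is that of Theorem 2 with $s$ replaced by $s+1$. In this sense the dynamic margin costs one support vector.

**Remark 1.** Suppose that, as in the experiments of [15], PFM is run with its target margin equal to the margin $\gamma'$ delivered by PDM. Theorem 2 holds for all small accuracies simultaneously, so it applies to the random accuracy $\epsilon'$. For the values in (ii), PFM then makes $\tilde\Theta(\epsilon^{-(1-1/s^2)})$ updates. The ratio of the two counts is $\tilde\Theta(\epsilon^{-1/s^2})$.

**Remark 2.** Inequality (19) is valid for every order of presentation and every $\epsilon$, with $c=u\cdot a_{t_c}-\gamma t_c$. It therefore covers the successive runs proposed in [15]. Once a non-support vector has been used, they too need $\Omega(1/\epsilon)$ updates to stop with parameter $\epsilon$.

## 4 Efficient Estimation of the Margin

The delay of PDM comes from the constant $c$, which $\|a_t\|/t$ forgets only at rate $1/t$. But every stretch of updates provides its own upper bound on $\gamma$. We may therefore discard the beginning of the run, much as suffix averaging does in stochastic gradient descent [16].

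Let $\Gamma_1=\|a_1\|$. For $t\ge2$, let $n$ be the power of two with $2n\le t<4n$, and set
$$\Gamma_t=\min\left\{\frac{\|a_t\|}{t},\ \frac{\|a_{2n}-a_n\|}{n}\right\}. \tag{20}$$
We call the resulting algorithm the perceptron with windowed margin (PWM). The estimate is admissible because $u\cdot(a_{2n}-a_n)\ge\gamma n$.

PWM has $\epsilon$ as its only parameter and keeps no record of individual patterns. Compared with PDM it stores one more vector and one more number, both refreshed when $t$ is a power of two. Each of its updates satisfies the condition of PDM, so the worst-case bound of [15, Theorem 2] remains valid for it.

**Theorem 4.** *On a generic training set under random presentation, almost surely PWM stops after $t_c=\tilde\Theta(\epsilon^{-(1-1/s)})$ updates. Up to logarithmic factors, no admissible estimate does better.*

*Proof.* For $t\ge4T$ we have $n>T$, and (10) gives
$$a_{2n}-a_n=\gamma nu+(z_{2n}-z_n).$$
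The last term is bounded and orthogonal to $u$, so $\Gamma_t=\gamma+O(t^{-2})$. Hence (15) holds with $t_*=0$. Also, $\Gamma_t$ is determined by $a_n$, $a_{2n}$ and $a_t$, so $(a_t,\Gamma_t)$ has $O(1)$ possible values for each $t$. Apart from admissibility, the proof of Lemma 5 used only these two properties of the estimate. It therefore gives the upper bound. The lower bound and the optimality follow from Theorem 1. ∎

## 5 Presentation in Epochs

In practice one usually cycles through the data, often reshuffling it before each pass. For some configurations of the support vectors the exponents are unaffected. For others the algorithm misses the good approximations, however the permutations are chosen.

**Theorem 5.** *(i) Suppose that a generic training set has $y_j\cdot y_k\le\gamma^2$ for all distinct support vectors, as is always the case when $s=2$. Then Theorems 2, 3 and 4 hold for every presentation in epochs.*

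*(ii) Let $s\ge3$, $m=s$, $d=s-1$ and $\Delta=0$. There is a nonempty open set of training sets with $s$ support vectors, on almost all of which $t_c=\Theta(1/\epsilon)$ for every admissible estimate and every presentation in epochs.*

*Proof.* (i) The hypothesis means $v_j\cdot v_k\le0$ for $j\ne k$. For $s=2$ this follows from $\lambda_1v_1+\lambda_2v_2=0$. Only Lemma 5 needs a new proof, for which we use the argument behind the least action principle for sandpiles [6].

Take one of the blocks constructed in that lemma, with its point $z^*$ and its owed updates $\nu_j\ge0$. If $\nu_k=0$, the current state satisfies
$$z\cdot v_k=z^*\cdot v_k-\sum_{j\ne k}\nu_j\,v_j\cdot v_k\ge z^*\cdot v_k .$$
By (18), $y_k$ causes no update. Thus only owed updates can occur, and the run stops at $z^*$ or earlier.

(ii) Let $\mu$ be the distance from the origin to the convex hull of $v_1,\dots,v_{s-1}$. Consider the nondegenerate training sets in which all $s$ patterns are support vectors and
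$$\lambda_s>\tfrac12,\qquad v_1\cdot v_s>0,\qquad 3\max_{k<s}|v_k\cdot v_s|<\mu^2 . \tag{21}$$
These conditions are open.

To satisfy them, take a basis $v_1,\dots,v_{s-1}$ of $\mathbb R^{s-1}$ with $v_1\cdot v_2<0$. Choose a combination $v$ of this basis with positive coefficients and $v\cdot v_1<0$. Put $v_s=-\delta v$ for a small $\delta>0$, and let $y_k=u+v_k$, where $u\in\mathbb R^s$ is a unit vector orthogonal to all the $v_k$. Then (21) holds. The $y_k$ are linearly independent, so some vector $e$ has $e\cdot y_k=l_k$ for all $k$. Rotating $e$ onto the last axis and scaling the patterns by $\rho\|e\|$ brings them to the form $l_k[x_k,\rho]$ and preserves (21).

Now fix a generic training set satisfying (21). By Theorem 1, we need only exclude that $\epsilon t_c\to0$ along some sequence $\epsilon\to0$. Suppose that this happens. Theorem 1 gives $t_c\to\infty$, and (14) gives $z_{t_c}\to0$. Since $m=s$ we have $c=0$, so every admissible estimate is $\gamma+O(t^{-2})$. Hence $b_t=o(1)$ uniformly for $t_c/2\le t\le t_c$.

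Consider the epochs that start at a time $t\ge t_c/2$ and precede the epoch of the last update. Call such an epoch *idle* if it contains no update with any of $y_1,\dots,y_{s-1}$. Suppose that an idle epoch exists, and take the latest one. Let $\nu_k$ count the updates with $y_k$ after it, and put
$$n=\sum_{k<s}\nu_k,\qquad p=\sum_{k<s}\nu_kv_k .$$
Each later epoch uses $y_s$ at most once. Each of them before the epoch of the last update also uses another pattern. Therefore $\nu_s\le n+1$.

During the idle epoch, each $y_k$ with $k<s$ was presented in a state $z_{t_c}-p-\nu'_kv_s$, where $\nu'_k\in\{\nu_s,\nu_s+1\}$. It caused no update, so
$$(p+\nu'_kv_s)\cdot v_k\le o(1)\qquad(k<s). \tag{22}$$
If $n=0$, then $p=0$ and $\nu_s\ge1$, and (22) with $k=1$ contradicts $v_1\cdot v_s>0$. If $n\ge1$, then $\nu'_k\le n+2\le3n$. Multiplying (22) by $\nu_k$ and summing gives
$$n^2\mu^2\le\|p\|^2\le3n^2\max_{k<s}|v_k\cdot v_s|+n\cdot o(1),$$
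which also contradicts (21).

So there is no idle epoch, and $y_s$ accounts for at most a fraction $1/2+o(1)$ of the updates in the second half of the run. By (5) and the boundedness of $z_t$, however, this fraction tends to $\lambda_s>1/2$. This contradiction completes the proof. ∎

Thus there is an open set of triples of points in the plane, on almost all of which PFM, PDM and PWM need $\tilde\Theta(\epsilon^{-2/3})$ updates when the patterns are sampled with replacement and $\Theta(\epsilon^{-1})$ when they are reshuffled.

## 6 Conclusions

On almost every training set with $s\ge2$ support vectors, and under random presentation, PFM converges with exponent $1-1/s$. Once PDM has used a non-support vector, its exponent in terms of the delivered accuracy is $1-1/(s+1)$ for most values of the accuracy parameter. Computing the dynamic bound on a window recovers the first exponent, which is optimal among admissible estimates.

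These results are asymptotic, and their constants may be very large. With thousands of support vectors both exponents are close to one, so we do not claim that they explain the runtimes measured in [15]. We have not tested PWM experimentally. It remains open to characterize the training sets on which presentation in epochs retains the exponent $1-1/s$.
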